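# A Sharp Threshold for Learning Bounded Hölder Operators in Functional Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the autoregression $X_{t+1}=\Psi_0(X_t)+\xi_t$ in a function space, with nondegenerate Gaussian noise of covariance $\mathcal Q$. Suzuki and Terada derive mixing, and hence an oracle inequality, from the range condition $\Psi_0=\mathcal Q\circ m_0$. We replace this condition by $\Psi_0=\mathcal Q^\alpha\circ m_0$, where $0<\alpha<1/2$ and $m_0$ is bounded and $\theta$-Hölder with norm at most $L$. Suppose that the ratios of consecutive eigenvalues of $\mathcal Q$ are bounded below. Then the minimax prediction risk for a worst-case pair of candidate operators is of order $1/T$ if $2\alpha+\theta>1$, and of order $(\log T)^{-2\alpha\theta/(1-2\alpha-\theta)}$ if $2\alpha+\theta<1$. On the critical line it is of order $1/T$ for small $L$. For large $L$ it lies between two negative powers of $T$ whose exponents are of order $L^{-1/\alpha}$, and the model can have two stationary laws.

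## 1 Introduction

Physical fields such as temperature and flow velocity are now recorded at high spatial resolution over many time steps. Operator learning is used to fit the map from one snapshot to the next. A basic model for this task is the nonlinear functional autoregressive (NFAR) model on $\mathcal H:=L^2([0,1]^d)$,

$$X_{t+1}=\Psi_0(X_t)+\xi_t,\tag{1.1}$$

where the $\xi_t$ are independent centered Gaussian elements with covariance operator $\mathcal Q$.

Suzuki and Terada [14, 15] proved that (1.1) is exponentially $\beta$-mixing when $\mathcal Q$ is injective, $\Psi_0=\mathcal Q\circ m_0$, and $m_0$ satisfies a linear growth condition. Under exponential $\beta$-mixing, they extended the oracle inequality of Kurisu, Fukami, and Koike (2025) [10] to operators. Its remainder is $(\log\mathcal N_T)(\log T)/T$, where $\mathcal N_T$ is a covering number.

Their range condition requires the output of $\Psi_0$ to be much smoother than the noise. For bounded $m_0$, the Cameron–Martin theorem allows $\mathcal Q$ to be replaced by $\mathcal Q^{1/2}$. For every smaller power, mixing can fail (Proposition 3.1). This leaves open whether learning fails as well.

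In this work, we answer that question for $\Psi_0=\mathcal Q^\alpha\circ m_0$, where $0<\alpha<1/2$ and $m_0$ is bounded and $\theta$-Hölder with norm at most $L$. We consider the simplest problem covered by an oracle inequality, in which $\Psi_0$ is one of a fixed number of known candidates. Provided that the ratios of consecutive eigenvalues of $\mathcal Q$ are bounded below, the worst-case behavior is as follows.

| Regime | Stationary law | Minimax risk |
|---|---|---|
| $2\alpha+\theta>1$ | unique | $\asymp T^{-1}$ |
| $2\alpha+\theta=1$, $L$ small | unique | $\asymp T^{-1}$ |
| $2\alpha+\theta=1$, $L$ large | need not be unique | $T^{-\Theta(L^{-1/\alpha})}$ |
| $2\alpha+\theta<1$ | need not be unique | $\asymp(\log T)^{-2\alpha\theta/(1-2\alpha-\theta)}$ |

Least squares attains all the upper bounds. In the first two regimes it satisfies an oracle inequality over bounded Hölder classes, with no mixing assumption and no factor $\log T$. In the third regime, the radius of the Hölder ball enters the exponent of the rate.

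Earlier minimax results address different difficulties. For example, Mas and Roche (2026) [12] study linear functional autoregression. Liu (2026) [11] obtains logarithmic rates for Lipschitz operators from independent data, where the size of the class causes the slow rate. Our slow rates occur with only two candidates and are caused by temporal dependence. Ziemann and Tu (2022) [16] show that dependence need not affect the leading term of the risk, under hypercontractivity and mixing conditions.

On the probabilistic side, our proof of ergodicity adapts the coupling methods of Kuksin and Shirikyan (2001) [8] and Hairer, Mattingly, and Scheutzow (2011) [6]. A trade-off between smoothing and Hölder continuity is already known in continuous time. Building on Kulik and Scheutzow (2020) [9], Han [7] proved weak uniqueness, and ergodicity under a Lyapunov condition, for drifts $(-A)^\vartheta F$ with $F$ Hölder of order greater than $\vartheta$. The preprint [17] gives a sharp Hölder threshold for uniqueness of solutions of evolution equations with singular drift. Our main contributions are the statistical rates and the discrete-time construction on the critical line (Example 3.1).

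## 2 Notation and assumptions

Let $\|\cdot\|$ be the norm of $\mathcal H$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the trace-class operator $\mathcal Q$, with orthonormal eigenfunctions $e_i$. For a real-valued or $\mathcal H$-valued map $f$ on $\mathcal H$, put

$$\|f\|_\infty:=\sup_x\|f(x)\|,\qquad [f]_\theta:=\sup_{x\ne x'}\frac{\|f(x)-f(x')\|}{\|x-x'\|^\theta},\qquad \|f\|_\theta:=\max\{\|f\|_\infty,[f]_\theta\}.$$

Throughout, $0<\alpha<1/2$, $0<\theta\le1$ and $L>0$. We define

$$\mathcal M(L):=\{\mathcal Q^\alpha\circ m:\ \|m\|_\theta\le L\},\qquad\theta_*:=1-2\alpha .$$

The transition operator is $Pf(x):=\mathbb Ef(\Psi_0(x)+\xi_1)$. Every $\Psi_0\in\mathcal M(L)$ is continuous and has relatively compact range. It therefore has a stationary law $\pi$, by the Krylov–Bogoliubov theorem.

We observe $X_1,\dots,X_{T+1}$ from a stationary solution. The generalization error of an estimator is

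$$R(\widehat\Psi,\Psi_0):=\mathbb E\|\widehat\Psi(X^*)-\Psi_0(X^*)\|^2,$$

where $X^*$ has the same stationary law and is independent of the sample.

A bounded operator is *of finite type* if it depends on finitely many scores $\langle x,e_i\rangle$ and takes values in the span of finitely many $e_i$. Its transition kernel satisfies Doeblin's condition, so the chain converges in total variation to a unique stationary law. Such an operator also equals $\mathcal Q\circ m_0$ for a bounded $m_0$, and thus satisfies the hypotheses of [14, Theorem 3.1].

We write $\mathrm{cl}_a(z):=\max\{-a,\min\{z,a\}\}$. The letter $Z$, with or without indices, denotes a standard normal variable. Unless stated otherwise, constants may depend on $\alpha,\theta,L,\mathcal Q$, but not on $T$ or on the operators.

## 3 Main results

All results use the first assumption below. The second is needed only for counterexamples and lower bounds.

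**Assumption 3.1.** The $\xi_t$ are i.i.d. $\mathcal N(0,\mathcal Q)$, each $\xi_t$ is independent of $(X_s)_{s\le t}$, and $\mathcal Q$ is injective.

**Assumption 3.2.** $\kappa:=\inf_i\sqrt{\lambda_{i+1}/\lambda_i}>0$.

Assumption 3.2 covers both polynomial and geometric decay. The constants $L_0=L_0(\alpha)>0$ and $L_1=L_1(\alpha,\kappa)<\infty$ below are fixed in the proofs, which are collected in the appendix.

### 3.1 Mixing and stationarity under a weaker range condition

We begin by showing that the mixing theorem of [14] extends to no $\alpha<1/2$.

**Proposition 3.1 (Failure of mixing).** Suppose that Assumption 3.1 holds. Then $\mathcal M(L)$ contains a strict contraction whose stationary solution is not strongly mixing, and hence not $\beta$-mixing.

Andrews (1984) [1] gave a scalar example of this phenomenon with discrete noise. A weaker form of ergodicity survives under the following condition.

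**Assumption 3.3.** Either $2\alpha+\theta>1$, or $2\alpha+\theta=1$ and $L\le L_0$.

**Theorem 3.1 (Stationary laws).** Suppose that Assumption 3.1 holds.

(a) Under Assumption 3.3, every $\Psi_0\in\mathcal M(L)$ has a unique stationary law $\pi$. There is $r<1$, independent of $\Psi_0$, such that for all bounded $\theta$-Hölder $f:\mathcal H\to\mathbb R$ and all $t\ge0$,

$$\sup_x|P^tf(x)-\pi f|\le2\|f\|_\theta\,r^t .$$

(b) Suppose that Assumption 3.2 holds. If $2\alpha+\theta<1$, or if $2\alpha+\theta=1$ and $L\ge L_1$, then some $\Psi_0\in\mathcal M(L)$ has two distinct stationary laws.

Part (b) and the critical lower bound both come from the following operator.

**Example 3.1.** Fix $\rho\ge10$. By Assumption 3.2, we can choose indices $2\le i_1<i_2<\cdots$ such that $\sigma_j:=\sqrt{\lambda_{i_j}}$ satisfies

$$\sigma_1\le1/\rho,\qquad\kappa/2\le\sigma_{j+1}/\sigma_j\le1/2,$$

with $\sigma_1$ as small as we wish. Put $y_j(x):=\langle x,e_{i_j}\rangle/(\rho\sigma_j)$ and $c_0:=0$. Recursively, let $c_j(x)$ be the point nearest to $y_{j+1}(x)$ in the nonempty interval

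$$[c_{j-1}(x)-2,\ c_{j-1}(x)+2]\cap[-j,j].$$

Define

$$\Psi^{(J)}(x):=\sum_{j=1}^J\rho\sigma_jc_j(x)e_{i_j}.\tag{3.1}$$

We allow $J=\infty$. We also allow $J=2k$ whenever $2^{k+1}\ge4\rho(2k+1)$. In this finite case, the last input is redefined as

$$y_{J+1}(x):=(J+1)\,\mathrm{cl}_1(4\rho y_k(x)).\tag{3.2}$$

The operator passes a sign from each scale to the next coarser one. Level $j$ aims at $+j$ or $-j$ and reads a value near $\pm(j+1)$, so it has one unit of margin against the noise. The restriction $|c_j-c_{j-1}|\le2$ keeps the Hölder constant bounded over all scales.

The design is inspired by the catching-up mechanism in the noisy relay protocol of Rajagopalan and Schulman (1994) [13]. Gács (2001) [5] solved a related and much harder memory problem for cellular automata.

### 3.2 An oracle inequality without mixing

For a class $\mathcal F$ of operators, let $\widehat\Psi_T$ be a measurable minimizer over $\Phi\in\mathcal F$ of $\sum_{t=1}^T\|X_{t+1}-\Phi(X_t)\|^2$. Let $\mathcal N_T$ be the smallest size of a $1/T$-net in $(\mathcal F,\|\cdot\|_\infty)$.

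**Theorem 3.2 (Oracle inequality).** Suppose that Assumptions 3.1 and 3.3 hold and that $\Psi_0\in\mathcal M(L)$. Suppose that $\|\Phi\|_\theta\le F$ for all $\Phi\in\mathcal F$. Then

$$R(\widehat\Psi_T,\Psi_0)\le12\inf_{\Phi\in\mathcal F}R(\Phi,\Psi_0)+C\,\frac{\log(2\mathcal N_T)}T,$$

where $C$ depends only on $\alpha,\theta,L,F,\mathcal Q$.

By Proposition 3.1, this theorem covers processes that are not mixing. In exchange it requires bounded Hölder operators, whereas [14, 15] allow linear growth of $\Psi_0$ and discontinuous candidates.

### 3.3 Minimax rates for the generalization error

We now determine how far Theorem 3.2 can be extended. Define

$$\mathcal R_T(N):=\sup_{\mathcal F\subset\mathcal M(L),\ |\mathcal F|\le N}\ \inf_{\widehat\Psi}\ \sup_{\Psi_0\in\mathcal F}\ \sup_\pi\ R(\widehat\Psi,\Psi_0),$$

where $\pi$ ranges over the stationary laws of $\Psi_0$. The estimator may use $\mathcal F$ and $\mathcal Q$, and need not take values in $\mathcal F$. As usual in model selection, the worst class may depend on $T$.

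**Theorem 3.3 (Minimax rates).** Suppose that Assumptions 3.1 and 3.2 hold, and fix $N\ge2$. The following hold as $T\to\infty$, with implied constants that may also depend on $N$.

(i) Under Assumption 3.3, $\mathcal R_T(N)\asymp T^{-1}$.

(ii) If $2\alpha+\theta=1$, there are $\gamma_1,\gamma_2>0$, depending only on $\alpha$ and $\kappa$, such that for every $L\ge L_1$,

$$T^{-\gamma_2L^{-1/\alpha}}\lesssim\mathcal R_T(N)\lesssim T^{-\gamma_1L^{-1/\alpha}}.$$

(iii) If $2\alpha+\theta<1$, then for every $L>0$,

$$\mathcal R_T(N)\asymp(\log T)^{-\frac{2\alpha\theta}{1-2\alpha-\theta}}.$$

Least squares attains the upper bounds. Each lower bound is realized by two operators of finite type.

The operators in the lower bounds are ReLU networks applied to finitely many scores, and each generates an exponentially $\beta$-mixing process. The slow rates therefore do not rely on nonuniqueness of the stationary law. They are consistent with [15, Theorem 4.1], because the mixing constants deteriorate with $T$.

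**Remark 3.1.** The risk in [14] is restricted to $\mathcal B:=\{x:\sup_u|x(u)|\le1\}$. If the noise has continuous paths and the $e_i$ are uniformly bounded, our lower bounds also hold for that risk.

**Remark 3.2.** In (ii), the exponent is determined only up to a constant factor. For $L_0<L<L_1$ on the critical line, we obtain a polynomial upper bound but no matching lower bound. Our examples are general nonlinear operators, and we make no claim that the threshold is sharp within the Urysohn subclass.

## Appendix: Proofs

### A.1 Two lemmas on Gaussian shifts

**Lemma A.1.** Let $\mu,\varepsilon>0$ and $\|h\|\le\mu$. Then $\mathcal Q^\alpha h=\mathcal Q^{1/2}g+b$, where

$$\|b\|\le\varepsilon,\qquad\|g\|^2\le(\mu\varepsilon^{-\theta_*})^{1/\alpha}.$$

For fixed $\mu$ and $\varepsilon$, the vector $g$ is linear in $h$ and lies in the span of finitely many $e_i$.

*Proof.* Put $\eta=(\varepsilon/\mu)^{1/\alpha}$, and let $b$ be the component of $\mathcal Q^\alpha h$ on $\{i:\lambda_i<\eta\}$. Then $\|b\|\le\eta^\alpha\mu=\varepsilon$. The remaining component gives $\|g\|^2\le\eta^{-\theta_*}\mu^2=(\mu\varepsilon^{-\theta_*})^{1/\alpha}$. ∎

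**Lemma A.2.** Put $\nu=\theta_*/2$. For a bounded $\nu$-Hölder function $f$, let $\bar f(y)=\mathbb Ef(y+\xi_1)$. There is a constant $C_\alpha$, depending only on $\alpha$, such that

$$|\bar f(y+\mathcal Q^\alpha h)-\bar f(y)|\le C_\alpha[f]_\nu\|h\|^{1/2}\qquad(y,h\in\mathcal H).$$

*Proof.* Let $\mu=\|h\|>0$. For $j\in\mathbb Z$, let $h_j$ be the component of $\mathcal Q^\alpha h$ on $\{i:2^{-j-1}<\sqrt{\lambda_i}\le2^{-j}\}$. Let $j_0$ be the largest integer with $2^{(j_0+1)\theta_*}\mu\le1$. Then

$$2^{-j_0}\le4\mu^{1/\theta_*},\qquad b_j:=\|\mathcal Q^{-1/2}h_j\|\le2^{(j+1)\theta_*}\mu\le2^{(j-j_0)\theta_*}.$$

Take $j\le j_0$ with $h_j\ne0$, and put $v=h_j/b_j$. Then $\|v\|\le2^{-j}$ and $b_j\le1$. The variable $Z=\langle\xi_1,\mathcal Q^{-1}v\rangle$ is standard normal and independent of $\xi'=\xi_1-Zv$. With $\varphi$ the standard normal density, for every $y$,

$$\bar f(y+h_j)-\bar f(y)=\mathbb E\int\{f(y+\xi'+zv)-f(y+\xi')\}\{\varphi(z-b_j)-\varphi(z)\}\,dz .$$

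The absolute value is at most

$$[f]_\nu2^{-j\nu}\int|z|^\nu|\varphi(z-b_j)-\varphi(z)|\,dz\le C[f]_\nu2^{-j\nu}b_j .$$

Add the finitely many nonzero blocks with $j\le j_0$ one at a time. Since $\nu<\theta_*$, the total change is at most $C[f]_\nu2^{-j_0\nu}\le C[f]_\nu\mu^{1/2}$.

The sum of the remaining blocks has norm at most $2^{-2\alpha j_0}\mu\le C\mu^{1/\theta_*}$. Since $[\bar f]_\nu\le[f]_\nu$, it changes $\bar f$ by at most $C[f]_\nu\mu^{1/2}$. ∎

### A.2 Proof of Proposition 3.1

Put $\varepsilon=\frac12\min\{L,\lambda_1^{-\alpha}\}$. Because $2\alpha<1$, we can choose increasing indices $n_k$ such that $s_k=\sqrt{\lambda_{n_k}}$ satisfies

$$\sum_kk^2s_k^2\le1,\qquad\varepsilon ks_ks_{k+1}^{2\alpha}\ge2(k+1)s_{k+1}.$$

Let $z_k(x)=\langle x,e_{n_k}\rangle$ and

$$m(x)=\varepsilon\sum_{k\ge1}\mathrm{cl}_{ks_k}(z_k(x))\,e_{n_{k+1}}.$$

Then $\|m\|_\infty\le\varepsilon$ and $[m]_1\le\varepsilon$, so $\|m\|_\theta\le L$. The operator $\mathcal Q^\alpha m$ is an odd strict contraction. Its stationary law is therefore unique and symmetric, and $\mathbb P(z_k(X_k)>0)=1/2$.

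The event $A=\{z_1(X_1)\ge s_1\}$ has positive probability. If $z_k(X_k)\ge ks_k$, then $z_{k+1}(X_{k+1})\ge(k+1)s_{k+1}$ except with conditional probability at most $e^{-(k+1)^2/2}$. These probabilities sum to less than $1/4$. Hence $\mathbb P(z_k(X_k)>0\mid A)\ge3/4$ for all $k$, and every strong mixing coefficient is at least $\mathbb P(A)/4$. ∎

### A.3 Proof of Theorem 3.1

**Part (a).** Lemma A.2 gives

$$|Pf(x)-Pf(x')|\le C_\alpha\sqrt L\,[f]_\nu\|x-x'\|^{\theta/2}.$$

Set $L_0=(2C_\alpha)^{-2}$. Under Assumption 3.3, there is $\varepsilon_0\in(0,1]$ such that the right side is at most $\frac12[f]_\nu\|x-x'\|^\nu$ whenever $\|x-x'\|\le\varepsilon_0$.

Define the metric $\mathsf d(x,x')=\min\{1,(\|x-x'\|/\varepsilon_0)^\nu\}$, and let $f$ be 1-Lipschitz for $\mathsf d$. Then $[f]_\nu\le\varepsilon_0^{-\nu}$. For $\|x-x'\|\le\varepsilon_0$, it follows that $|Pf(x)-Pf(x')|\le\frac12\mathsf d(x,x')$.

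For other pairs, $\mathsf d(x,x')=1$. Lemma A.1 with $\mu=2L$ gives $\Psi_0(x)-\Psi_0(x')=\mathcal Q^{1/2}g+b$, where $\mathsf d(b,0)\le1/2$ and $\|g\|\le B$ for a constant $B$. By the Cameron–Martin formula and maximal coupling, there are $\xi,\xi'\sim\mathcal N(0,\mathcal Q)$ with

$$\mathbb P(\xi'=\xi+\mathcal Q^{1/2}g)\ge p:=2\,\mathbb P(Z>B/2).$$

On this event the next states differ by $b$. Therefore $|Pf(x)-Pf(x')|\le1-p/2=:r$.

Thus $P$ contracts the $\mathsf d$-Lipschitz seminorm by the factor $r\in[1/2,1)$. Since $\theta\ge\nu$, the seminorm of $f$ is at most $2\|f\|_\theta$. Hence $|P^tf(x)-P^tf(x')|\le2\|f\|_\theta r^t$. Integrating $x'$ against any stationary law proves both the bound and uniqueness.

**Part (b).** We need two properties of Example 3.1.

**Lemma A.3.** For every admissible $J$, the operator $\Psi^{(J)}$ is odd, and each $c_j$ is nondecreasing in the scores. Moreover, $\Psi^{(J)}=\mathcal Q^\alpha m$ with

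$$\|m\|_\infty\le C_*\rho\sigma_1^{\theta_*}\le C_*\rho^{2\alpha},\qquad[m]_{\theta_*}\le C_*\rho^{2\alpha},$$

where $C_*$ depends only on $\alpha$ and $\kappa$.

*Proof.* The number $c_j$ is the median of $\max\{c_{j-1}-2,-j\}$, $y_{j+1}$ and $\min\{c_{j-1}+2,j\}$. Oddness and monotonicity follow by induction. We have $m=\sum_{j\le J}\rho\sigma_j^{\theta_*}c_je_{i_j}$, so $|c_j|\le j$ gives the first bound.

Let $\delta=\|x-x'\|>0$ and $D_j=|c_j(x)-c_j(x')|$. Each $y_{j+1}$ has Lipschitz constant at most $1/(\rho\sigma_{j+1})$. For (3.2), this follows from $\sigma_k/\sigma_{J+1}\ge2^{k+1}\ge4\rho(J+1)$.

A median is 1-Lipschitz for the maximum norm, so $D_j\le\max\{D_{j-1},\delta/(\rho\sigma_{j+1})\}$. By induction, and because $|c_j-c_{j-1}|\le2$,

$$D_j\le\frac\delta{\rho\sigma_{j+1}},\qquad D_j\le D_{j-1}+4 .$$

Let $n$ be the number of $j\ge1$ with $\sigma_{j+1}\ge\delta/\rho$. For $n<j\le J$, we have $D_n\le1$ and hence $D_j\le5(j-n)$. Therefore

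$$\|m(x)-m(x')\|\le\frac2\kappa\Big(\delta\sum_{j\le n}\sigma_{j+1}^{\theta_*-1}+5\rho\sum_{j>n}(j-n)\sigma_{j+1}^{\theta_*}\Big).$$

In the first sum, $\sigma_{j+1}\ge2^{n-j}\delta/\rho$. In the second, $\sigma_{j+1}\le2^{n+1-j}\delta/\rho$. Since $0<\theta_*<1$, both terms are at most $C\rho^{1-\theta_*}\delta^{\theta_*}=C\rho^{2\alpha}\delta^{\theta_*}$. ∎

The second property concerns the deficits $\Delta_j^t:=j-c_j(X_t)\in[0,2j]$. For $j\le J$,

$$y_j(X_{t+1})=c_j(X_t)+Z_j^t/\rho,\qquad Z^t_j:=\langle\xi_t,e_{i_j}\rangle/\sigma_j .$$

Since $c_j\ge\min\{j,\,c_{j-1}+2,\,y_{j+1}\}$, we obtain, for $1\le j<J$,

$$\Delta_j^{t+1}\le\max\big\{0,\ \Delta_{j-1}^{t+1}-1,\ \Delta_{j+1}^t-1-Z_{j+1}^t/\rho\big\}.\tag{A.1}$$

If $J$ is finite and $y_k(X_{t+1})\ge1/(4\rho)$, then (A.1) also holds for $j=J$, with its last entry omitted.

Now take $J=\infty$ and start from $X_0=\sum_j\rho\sigma_jje_{i_j}$. All deficits vanish at time zero. Put $M_j^t=\mathbb E\exp(\rho^2\Delta_j^t)$. The variable $Z_{j+1}^t$ is independent of $X_t$, so (A.1) gives

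$$M_j^{t+1}\le1+e^{-\rho^2}M_{j-1}^{t+1}+e^{-\rho^2/2}M_{j+1}^t .\tag{A.2}$$

Since $M_0^t=M_j^0=1$, induction on $t$ and then on $j$ yields $M_j^t\le2$. By Jensen's inequality, $\mathbb Ec_1(X_t)\ge1-\rho^{-2}\log2>1/2$.

The function $c_1$ is bounded and continuous. Any weak limit of the time-averaged laws is therefore a stationary law with $\pi c_1\ge1/2$. By oddness, its image under $x\mapsto-x$ is a stationary law under which $c_1$ has mean at most $-1/2$.

It remains to check that $\Psi^{(\infty)}\in\mathcal M(L)$ when $\rho=10$. If $\theta=\theta_*$, this follows from Lemma A.3 once we require $L_1\ge2C_*10^{2\alpha}$. If $\theta<\theta_*$, then

$$[m]_\theta\le[m]_{\theta_*}^{\theta/\theta_*}(2\|m\|_\infty)^{1-\theta/\theta_*},$$

so $\|m\|_\theta\le L$ for sufficiently small $\sigma_1$. ∎

### A.4 Proof of Theorem 3.2

Extend the stationary process to time $0$. Put

$$f_\Phi=\|\Phi-\Psi_0\|^2,\qquad S(\Phi)=\sum_{t=1}^Tf_\Phi(X_t),\qquad W(\Phi)=\sum_{t=1}^T\langle\xi_t,(\Phi-\Psi_0)(X_t)\rangle .$$

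The empirical loss of $\Phi$ minus that of $\Psi_0$ is $\ell(\Phi)=S(\Phi)-2W(\Phi)$. The next lemma is a version of the martingale offset argument; compare [16].

**Lemma A.4.** Let $\mathcal F'$ be a finite class of bounded operators and let $0<s\le1/(8\lambda_1)$. Suppose that numbers $I(\Phi)$ satisfy $\mathbb Ee^{-sS(\Phi)}\le e^{1-I(\Phi)}$ for all $\Phi\in\mathcal F'$. Then every random $\widetilde\Psi\in\mathcal F'$ satisfies

$$\mathbb EI(\widetilde\Psi)\le1+2\log|\mathcal F'|+2s\,\mathbb E\ell(\widetilde\Psi).$$

*Proof.* Successive conditioning gives $\mathbb E\exp(4sW-8s^2\lambda_1S)\le1$. Also,

$$-s\ell\le\tfrac12(4sW-8s^2\lambda_1S)-\tfrac12sS .$$

The Cauchy–Schwarz inequality yields $\mathbb Ee^{-s\ell(\Phi)}\le e^{(1-I(\Phi))/2}$. Summing over $\Phi$ gives

$$\mathbb E\exp\{I(\widetilde\Psi)/2-s\ell(\widetilde\Psi)\}\le e^{1/2}|\mathcal F'|,$$

and Jensen's inequality completes the proof. ∎

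We verify the hypothesis by a second-moment argument of Khasminskii's type. The norms $\|f_\Phi\|_\theta$ are uniformly bounded. By Theorem 3.1(a), there is a constant $K$ such that each $f=f_\Phi$ satisfies

$$0\le f\le K,\qquad\sup_{n,x}\Big|\sum_{t=1}^nP^tf(x)-n\,\pi f\Big|\le K .$$

Suppose that $\pi f>0$. Take $n=\lceil2K/\pi f\rceil$, so that $2K\le n\,\pi f\le3K$, and put $V=\sum_{t=1}^nf(X_t)$. For every initial state $X_0=x$, we have $K\le\mathbb E_xV\le4K$. The Markov property gives

$$\mathbb E_xV^2\le\mathbb E_x\sum_{t=1}^nf(X_t)(K+2\cdot4K)=9K\,\mathbb E_xV .$$

Let $s=\min\{1/(9K),1/(8\lambda_1)\}$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

$$\mathbb E_xe^{-sV}\le1-sK/2\le e^{-sn\,\pi f/6}.$$

Iterating over $\lfloor T/n\rfloor$ blocks gives

$$\mathbb Ee^{-sS(\Phi)}\le\exp(1-sT\,\pi f_\Phi/6).$$

This also holds when $\pi f_\Phi=0$.

Let $\widetilde\Psi$ be the element nearest to $\widehat\Psi_T$ in a minimal $1/T$-net. Boundedness of the operators and $\mathbb E\|\xi_1\|<\infty$ give

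$$\mathbb E\ell(\widetilde\Psi)\le\mathbb E\ell(\widehat\Psi_T)+C\le T\inf_{\Phi\in\mathcal F}R(\Phi,\Psi_0)+C,\qquad\pi f_{\widehat\Psi_T}\le\pi f_{\widetilde\Psi}+C/T .$$

Lemma A.4 with $I(\Phi)=sT\,\pi f_\Phi/6$ proves the theorem. ∎

### A.5 Upper bounds in Theorem 3.3

Case (i) follows from Theorem 3.2. For the other cases, let $\theta\le\theta_*$ and $\Psi_0=\mathcal Q^\alpha m_0\in\mathcal F\subset\mathcal M(L)$. Let $\pi$ be any stationary law, and put

$$K=4\lambda_1^{2\alpha}L^2,\qquad\delta_t=2^{1/\theta-t},\qquad\Sigma_n=(2^\theta L)^{1/\alpha}\sum_{t=1}^n\delta_t^{-(\theta_*-\theta)/\alpha}.$$

The next lemma uses coupling by change of measure, as in Arnaudon, Thalmaier, and Wang (2006) [2].

**Lemma A.5.** For $n\ge1$ and $\Phi\in\mathcal F$, let $q_n(\Phi)=\inf_xP^nf_\Phi(x)$. Then

$$\pi f_\Phi\le2K\delta_n^{2\theta}+2e^{\Sigma_n/2}\sqrt{Kq_n(\Phi)}.$$

*Proof.* Let $(X_t)$ solve (1.1) from $X_0=x$, and set $Y_0=x'$. Suppose that $\|m_0(X_t)-m_0(Y_t)\|\le L\delta_t^\theta$. This holds at $t=0$ because $\delta_0^\theta=2$. Lemma A.1, with $\mu=L\delta_t^\theta$ and $\varepsilon=\delta_{t+1}$, gives

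$$\Psi_0(X_t)-\Psi_0(Y_t)=\mathcal Q^{1/2}g_t+b_t .$$

Define $Y_{t+1}=\Psi_0(Y_t)+\xi_t+\mathcal Q^{1/2}g_t$. Then $\|X_{t+1}-Y_{t+1}\|=\|b_t\|\le\delta_{t+1}$, so the construction can be continued. The lemma also gives $\sum_{t<n}\|g_t\|^2\le\Sigma_n$.

Consider the probability density

$$G=\exp\Big(-\sum_{t<n}\langle\mathcal Q^{-1/2}g_t,\xi_t\rangle-\frac12\sum_{t<n}\|g_t\|^2\Big).$$

Under $G\,d\mathbb P$, the variables $\xi_t+\mathcal Q^{1/2}g_t$, $t<n$, are i.i.d. $\mathcal N(0,\mathcal Q)$. Thus $Y_n$ has law $P^n(x',\cdot)$ under this measure. Successive conditioning also gives $\mathbb EG^{-1}\le e^{\Sigma_n}$.

Write $f=f_\Phi$. Since $f\le K$, the Cauchy–Schwarz inequality gives

$$\mathbb Ef(Y_n)\le(\mathbb EG^{-1})^{1/2}\big(\mathbb E[Gf(Y_n)^2]\big)^{1/2}\le e^{\Sigma_n/2}\sqrt{KP^nf(x')}.$$

Since $[\sqrt f]_\theta\le\sqrt K$, we have $f(X_n)\le2f(Y_n)+2K\delta_n^{2\theta}$. Take expectations, minimize over $x'$, and integrate $x$ against $\pi$. ∎

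Let $s=\min\{1/K,1/(8\lambda_1)\}$. Since $e^{-u}\le1-u/2$ on $[0,1]$,

$$\mathbb E[e^{-sf_\Phi(X_{t+n})}\mid X_t]\le e^{-sq_n(\Phi)/2}.$$

Keeping only the times $n,2n,\dots$ in $S(\Phi)$ gives $\mathbb Ee^{-sS(\Phi)}\le\exp\{1-sTq_n(\Phi)/(2n)\}$.

Put $U=T/\log N$. Because $\ell(\widehat\Psi_T)\le0$, Lemma A.4 gives $\mathbb Eq_n(\widehat\Psi_T)\lesssim n/U$. Lemma A.5 and Jensen's inequality then yield

$$R(\widehat\Psi_T,\Psi_0)\lesssim\delta_n^{2\theta}+e^{\Sigma_n/2}\sqrt{n/U}.$$

Choose the largest $n$ with $\Sigma_n\le\frac12\log U$. For large $U$ we have $1\le n\lesssim\log U$, so the second term is $O(U^{-1/5})$.

If $\theta<\theta_*$, then $\frac12\log U<\Sigma_{n+1}\lesssim\delta_n^{-(\theta_*-\theta)/\alpha}$. Hence $\delta_n^{2\theta}\lesssim(\log U)^{-2\alpha\theta/(\theta_*-\theta)}$, which is the upper bound in (iii).

If $\theta=\theta_*$, then $\Sigma_n=n(2^\theta L)^{1/\alpha}$. Hence

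$$\delta_n^{2\theta}\lesssim U^{-\gamma_1L^{-1/\alpha}},\qquad\gamma_1=2^{-\theta/\alpha}\theta\log2 .$$

This gives a polynomial bound for every $L$. Requiring also $\gamma_1L_1^{-1/\alpha}\le1/5$ gives the upper bound in (ii). ∎

### A.6 Lower bounds in Theorem 3.3

**Case (i).** Take the constant operators $0$ and $T^{-1/2}e_1$, which belong to $\mathcal M(L)$ for large $T$. The observations are independent, and the Kullback–Leibler divergence between the two samples is at most $1/\lambda_1$. The operators differ everywhere by $T^{-1/2}$ in norm, and the total variation distance between their stationary laws tends to zero. Le Cam's two-point method gives $\mathcal R_T(2)\gtrsim1/T$.

In the other two cases, we perturb the operator on a half-space that has substantial stationary mass but may remain unvisited.

**Lemma A.6.** Let $\Psi\in\mathcal M(L/2)$ be of finite type and not depend on $\langle x,e_1\rangle$. Let $(X_t)$ be its stationary solution, with law $\pi$, and let $z(x)=\langle x,e_i\rangle$ for some $i\ge2$. There is a constant $w_0>0$ such that, if $0<w\le w_0$ and $\pi(z\le-w)\ge3/8$, then

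$$\mathcal R_T(2)\gtrsim w^{2\theta}\,\mathbb P(E),\qquad E:=\{z(X_t)\ge0\text{ for }0\le t\le T\}.$$

*Proof.* Put

$$\chi(x)=\min\{1,\max\{0,-z(x)/w\}\},\qquad a=\lambda_1^\alpha Lw^\theta/2,\qquad\Psi'=\Psi+a\chi e_1 .$$

For $w\le1$, we have $\|w^\theta\chi\|_\theta\le1$. Hence $\Psi'\in\mathcal M(L)$, and $\Psi'$ is of finite type.

Neither $\Psi$ nor $\chi$ depends on the first score. Consequently, $X_t'=X_t+a\chi(X_{t-1})e_1$ is the stationary solution for $\Psi'$. Call its law $\pi'$. Conditioning on $X_0$ shows that the total variation distance between $\pi$ and $\pi'$ is at most $a/\sqrt{\lambda_1}$. For small $w_0$ this is at most $1/8$, so $(\pi\wedge\pi')(z\le-w)\ge1/4$.

Every operator $\Phi$ therefore satisfies

$$\int\|\Phi-\Psi\|^2d\pi+\int\|\Phi-\Psi'\|^2d\pi'\ge\frac12\int\|\Psi-\Psi'\|^2\,d(\pi\wedge\pi')\ge\frac{a^2}8 .$$

On $E$, the two samples at times $1,\dots,T+1$ coincide, and so do the two estimates. One of the two risks is thus at least $a^2\mathbb P(E)/16$. ∎

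**Case (iii).** Put $B=2\sqrt{\log T}$. Let $i$ be the first index for which $\sigma=\sqrt{\lambda_i}$ satisfies

$$4\sigma^{\theta_*-\theta}B^{1-\theta}\le L/2 .$$

For large $T$, we have $i\ge2$, and Assumption 3.2 gives $\sigma\asymp B^{-(1-\theta)/(\theta_*-\theta)}$. Thus

$$w:=B\sigma\asymp B^{-2\alpha/(\theta_*-\theta)}\to0 .$$

Let $z(x)=\langle x,e_i\rangle$ and $\Psi(x)=2\,\mathrm{cl}_w(z(x))e_i$. Then $\|\mathcal Q^{-\alpha}\Psi\|_\theta\le4\sigma^{-2\alpha}w^{1-\theta}\le L/2$.

The stationary process $\zeta_t=z(X_t)/\sigma$ satisfies $\zeta_{t+1}=2\,\mathrm{cl}_B(\zeta_t)+Z_t$. From either half-line $[B,\infty)$ or $(-\infty,-B]$, the probability of leaving it in one step is at most $e^{-B^2/2}$.

If $|\zeta_t|<B$ for all $0\le t\le n$, then $\zeta_n=2^n\zeta_0+\sum_{t<n}2^{n-1-t}Z_t$. Given $\zeta_0$, the right side is Gaussian with standard deviation at least $2^{n-1}$. It follows that

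$$\mathbb P(|\zeta_n|<B)\le B2^{1-n}+ne^{-B^2/2}.$$

With $n=\lceil B\rceil$, this tends to zero. By stationarity and symmetry, $\pi(z\le-w)=\pi(z\ge w)\ge3/8$ for large $T$. Hence $\mathbb P(E)\ge3/8-Te^{-B^2/2}\ge1/4$, and Lemma A.6 gives

$$\mathcal R_T(2)\gtrsim w^{2\theta}\asymp(\log T)^{-2\alpha\theta/(\theta_*-\theta)}.$$

**Case (ii).** Define $\rho$ by $C_*\rho^{2\alpha}=L/2$. Then $\rho\ge10$, because $L\ge L_1$. Fix the sequence $(\sigma_j)$ of Example 3.1, and take

$$k=\lceil4\rho^{-2}\log T\rceil,\qquad J=2k,\qquad\Psi=\Psi^{(J)}.$$

For large $T$, the value $J$ is admissible, $k\ge3$, and $\Psi\in\mathcal M(L/2)$ by Lemma A.3.

Put $z(x)=\langle x,e_{i_k}\rangle$ and $w=\sigma_k/4$. Given $X_0$, the variable $z(X_1)$ is Gaussian with standard deviation $\sigma_k$, so $\pi(|z|<w)\le1/4$. By symmetry,

$$\pi(z\le-w)=\pi(z\ge w)\ge3/8 .$$

For the stationary process, let

$$\tau=\inf\{t\ge0:z(X_t)<w\}=\inf\{t\ge0:y_k(X_t)<1/(4\rho)\}.$$

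We bound $\mathbb P(\tau>T)$ from below in three steps.

*Step 1: the sign survives $16k$ steps with probability at least $e^{-17k}$.* Consider the chain started from $0$ at time $-n$. By Lemma A.3, each $z(X_t)$ is a nondecreasing function of finitely many independent variables $Z_j^{t'}$. Increasing events determined by independent real variables are positively correlated (Harris's inequality; see [3]). Letting $n\to\infty$ and using convergence in total variation, we obtain

$$\mathbb P(\tau>16k)\ge(3/8)^{16k+1}\ge e^{-17k}.$$

*Step 2: the initial deficits disappear during those steps.* Put

$$M^t=\max_{0\le j\le J}\mathbb E\big[e^{\rho^2\Delta_j^t};\,\tau>t\big]\le e^{2\rho^2J}.$$

On $\{\tau>t+1\}$, inequality (A.1) holds for all $1\le j\le J$, with the last entry omitted for $j=J$. This event is contained in $\{\tau>t\}$, and $Z_{j+1}^t$ is independent of $X_0,\dots,X_t$. As in (A.2),

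$$M^{t+1}\le1+e^{-\rho^2}M^{t+1}+e^{-\rho^2/2}M^t .$$

Since $\rho\ge10$, this implies $M^{t+1}\le\frac32+e^{-\rho^2/4}M^t$. Hence

$$M^t\le2+e^{2\rho^2J-\rho^2t/4}\le3\qquad\text{for }t\ge8J=16k .$$

*Step 3: later changes of sign are rare.* On $\{\tau=t+1\}$, we have $\tau>t$ and $\Delta_k^t-Z_k^t/\rho>k-1$. For $t\ge16k$, Markov's inequality gives

$$\mathbb P(\tau=t+1)\le e^{-\rho^2(k-1)}e^{\rho^2/2}M^t\le3e^{-\rho^2k/2}.$$

Since $T\le e^{\rho^2k/4}$ and $\rho^2\ge100$,

$$\mathbb P(E)\ge\mathbb P(\tau>T)\ge e^{-17k}-3e^{-25k}\ge\tfrac12e^{-17k}.$$

Finally, $w\to0$ and $w\gtrsim(\kappa/2)^k$. Put $C'=17+2\log(2/\kappa)$. Lemma A.6 gives

$$\mathcal R_T(2)\gtrsim e^{-C'k}\gtrsim T^{-4C'/\rho^2}=T^{-\gamma_2L^{-1/\alpha}},\qquad\gamma_2=4C'(2C_*)^{1/\alpha}.\qquad∎$$

**Proof of Remark 3.1.** A centered Gaussian law on $C([0,1]^d)$ gives positive mass to every ball about zero [4]. Hence $p:=\mathbb P(\sup_u|\xi_1(u)|\le1/2)>0$.

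In each construction, $\sup_{x,u}|\Psi(x)(u)|\le1/2$ for large $T$, provided that $\sigma_1$ is chosen small in (ii). Thus $\pi(\mathcal B)\ge p$, which suffices in (i).

In (ii) and (iii), symmetry gives

$$\pi(\mathcal B\cap\{z\le-w\})\ge\tfrac12\{p-\pi(|z|<w)\}.$$

In (iii), $\pi(|z|<w)\to0$. In (ii), use the width $w=p\sigma_k/2$ for the perturbation in Lemma A.6, so that $\pi(|z|<w)\le p/2$. The event $E$ is unchanged. Since the total variation distance between $\pi$ and $\pi'$ tends to zero, the proof of that lemma applies with the integrals restricted to $\mathcal B$. ∎
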